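\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Fork}{\mathrm{FORK}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{One Noisy Direction Is Paid for Only Once: Tight Bounds for Non-Convex Minimization Under Directional BG-0 Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Blum-Gladyshev (BG-0) condition lets the variance of a stochastic gradient grow like $\|x-x_0\|^2$. Fazla, Kaya, Upadhyay and Hashemi showed that this raises the cost of finding an $\epsilon$-stationary point of a smooth function from $\Theta(\epsilon^{-4})$ to $\Theta(\epsilon^{-6})$. The condition does not say where the noise points. We ask what happens when its growing part points along $x-x_0$, as it does for the simplest BG-0 oracle, $\nabla f(x)+\zeta(x-x_0)$. Let $\sigma_v$ and $\sigma_\perp$ be the total and the transverse noise levels at distance $\Delta/\epsilon$ from $x_0$. We prove that the dimension-free oracle complexity is
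\[
\widetilde\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\,\sigma_\perp^2}{\epsilon^4}+\frac{\sigma_v^2}{\epsilon^2}\Big).
\]
Only the transverse variance multiplies the number of descent steps. Up to logarithms, the radial variance costs as much as one accurate gradient estimate. Radial growth therefore has complexity $\widetilde\Theta(\epsilon^{-4})$, without mean-square smoothness or sample reuse. The same formula holds for a fixed noisy direction, so a problem with one noisy partial derivative has complexity $\widetilde\Theta(\epsilon^{-2})$. Our algorithm descends without measuring the noisy derivative, and afterwards uses binary search to locate a stationary point that it has passed. We also prove that nearly monotone methods still need $\Omega(\epsilon^{-6})$ queries.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}
\min_{x\in\R^p} f(x),\qquad f(x_0)-\inf f\le\Delta,
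\end{equation}
where $f$ is non-convex, has an $L$-Lipschitz gradient, and is accessed only through unbiased gradient estimates. The goal is a point whose gradient has norm at most $\epsilon$.

Under the BG-0 condition \cite{blum,gladyshev,alacaoglu}, the variance at $x$ is at most $B_v^2\|x-x_0\|^2+b_v^2$. Fazla et al.\ \cite{fazla} proved that $\Omega(B_v^2L\Delta^3\epsilon^{-6})$ queries are then necessary, and matched this bound with their PASTA method. The bound is a product. An algorithm can be forced to travel a distance $\Delta/\epsilon$, where one $\epsilon$-accurate gradient costs $B_v^2\Delta^2\epsilon^{-4}$ queries. It must then discover $L\Delta\epsilon^{-2}$ hidden coordinates, one after another.

In that construction the noise lies along the hidden coordinates, orthogonal to the direction of travel. The simplest oracle with BG-0 growth behaves differently:
\begin{equation}\label{eq:example}
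\widetilde\nabla f(x)=\nabla f(x)+\zeta\,(x-x_0)+\omega .
\end{equation}
Here the scalar $\zeta$ and the vector $\omega$ are centered, have bounded variance, and may have laws that depend on $x$. Such noise arises when the coefficient of a Tikhonov or anchoring term is itself a random estimate. Does \eqref{eq:example} still cost $\epsilon^{-6}$? One might expect so. The radial coordinate may have to move in each of $L\Delta\epsilon^{-2}$ steps, and it interacts with all other coordinates, so its derivative seems to need a new estimate every time. To study the question, we bound the transverse part of the noise separately.

\begin{assumption}[Directional BG-0 Oracle]\label{as:oracle}
Let $\Pi_x$ be the orthogonal projection onto the orthogonal complement of $x-x_0$ (the \emph{radial case}, with $\Pi_{x_0}=0$) or of a known unit vector $e$ (the \emph{flat case}). A query at $x$ returns $\nabla f(x)+\xi$. Conditionally on the past, $\E[\xi]=0$ and
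\begin{equation}
\E\|\xi\|^2\le B_v^2\|x-x_0\|^2+b_v^2,\qquad
\E\|\Pi_x\xi\|^2\le B_\perp^2\|x-x_0\|^2+b_\perp^2,
\end{equation}
where $0\le B_\perp\le B_v$ and $0\le b_\perp\le b_v$.
\end{assumption}

Taking $B_\perp=B_v$ and $b_\perp=b_v$ gives back BG-0. The oracle returns no function values, and a sample cannot be evaluated at a second point. Algorithms know $L$, $\Delta$ and the four noise constants. We write
\begin{equation}\label{eq:N}
\sigma_v=\frac{B_v\Delta}{\epsilon}+b_v,\qquad
\sigma_\perp=\frac{B_\perp\Delta}{\epsilon}+b_\perp,\qquad
\mathcal N=\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\,\sigma_\perp^2}{\epsilon^4}+\frac{\sigma_v^2}{\epsilon^2}.
\end{equation}

\subsection{Contributions}
We show that the oracle complexity under Assumption \ref{as:oracle} is $\widetilde\Theta(\mathcal N)$, for all values of the noise constants.

\begin{itemize}[leftmargin=*]
\item \textbf{An Additive Upper Bound:} Our main result is an algorithm, FORK, that uses $\Ot(\mathcal N)$ queries in every dimension (Theorem \ref{thm:upper}). The $\epsilon^{-6}$ term of \cite{fazla} thus depends only on $B_\perp$. For \eqref{eq:example}, the complexity drops from $\Oc(\epsilon^{-6})$ to $\Ot(\epsilon^{-4})$. For one noisy coordinate of bounded variance, it drops from $\Oc(\epsilon^{-4})$ to $\Ot(\epsilon^{-2})$.

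\item \textbf{Matching Lower Bounds:} Each term of $\mathcal N$ is necessary (Theorem \ref{thm:lower}). This follows from known lower bounds and a two-point argument.

\item \textbf{The Need to Go Uphill:} A method along whose trajectory $f$ rises by at most $H$ needs $\Omega(\sigma_v^2\Delta/(H\epsilon^2))$ queries (Theorem \ref{thm:climb}). For nearly monotone methods this is again $\Omega(\epsilon^{-6})$.
\end{itemize}

\noindent\textbf{Notation:} Norms are Euclidean. The symbols $\Oc$ and $\Omega$ hide numerical constants, except in rates stated in terms of $\epsilon$ alone. A tilde also hides a fixed power of $\log(2+L\Delta/\epsilon^2)$. An \emph{instance} is an $L$-smooth $f$ with $f(x_0)-\inf f\le\Delta$, in any dimension, together with an oracle satisfying Assumption \ref{as:oracle}. All theorems hold in both the radial and the flat case.

\section{Related Work}
\noindent\textbf{Distance-dependent variance.} Convex problems under BG-0 are treated by anchoring in \cite{neu,alacaoglu}. In the smooth non-convex case, the $\epsilon^{-6}$ rate of \cite{fazla} has since been attained by normalized momentum \cite{upadhyay} and by ordinary SGD \cite{wu}. These guarantees depend on the total variance, so they remain $\Oc(\epsilon^{-6})$ for \eqref{eq:example}. The $\Oc(\epsilon^{-4})$ bounds of \cite{fazla,upadhyay} require mean-square smoothness and two evaluations of each sample. As in \cite{upadhyay}, we control the distance from $x_0$ by taking steps of bounded length.

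\noindent\textbf{Complexity of stationarity.} The optimal rate is $\Theta(\epsilon^{-2})$ with exact gradients \cite{carmon} and $\Theta(\epsilon^{-4})$ with bounded variance \cite{ghadimi,arjevani}. It is $\Theta(\epsilon^{-3})$ when variance reduction is available \cite{fang,arjevani}. Analyses with coordinate-wise variances, such as \cite{bernstein}, still multiply the noise by the number of steps. An additive term $\Ot(\sigma^2/\epsilon^2)$ is known for convex objectives \cite{foster}. We know of no earlier dimension-free bound of this form for general smooth non-convex objectives.

\noindent\textbf{Low-dimensional search.} Bisection and trapping methods beat gradient descent when the whole problem has small dimension \cite{vavasis,bubeck}. The closest work is that of Chewi, Bubeck and Salim \cite{chewi}, who settle the noiseless one-dimensional problem using random sampling and binary search. Here only the large noise is one-dimensional. Eliminating the other variables would require global minimization on each sphere, so these methods do not apply directly.

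\noindent\textbf{Tools.} We use stratified Monte Carlo quadrature \cite{haber} and the median trick \cite{nemirovski}. Adding a charge for travel to the objective follows Ekeland's principle \cite{ekeland}. Pursuing two opposite hypotheses in lockstep is an idea from the 2-SAT algorithm of Even, Itai and Shamir \cite{even}.

\section{Lower Bounds with a Directional BG-0 Oracle}\label{sec:lower}
We first identify the complexity to aim for.

\begin{theorem}[Lower Bound for All Algorithms]\label{thm:lower}
There is a numerical constant $c>0$ such that the following holds for $\epsilon^2\le cL\Delta$. If a randomized algorithm makes at most $N$ queries and returns $\hat x$ with $\E\|\nabla f(\hat x)\|\le\epsilon$ on every instance, then $N=\Omega(\mathcal N)$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. The last term of $\mathcal N$ is the cost of one gradient estimate at distance $\Delta/\epsilon$. It also appears in the mean-square smooth lower bound of \cite{fazla}.

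A descent method has to pay this cost repeatedly. Consider the polygonal path through $x_0$, the successive queries, and the output. We say that an algorithm \emph{climbs at most $H$} if on every instance, with probability at least $3/4$, no value of $f$ along this path exceeds an earlier value by more than $H$.

\begin{theorem}[Lower Bound under Limited Climbing]\label{thm:climb}
Let $\epsilon^2/L\le H\le\Delta/72$. If a randomized algorithm makes at most $N$ queries, climbs at most $H$, and returns $\hat x$ with $\E\|\nabla f(\hat x)\|\le\epsilon$ on every instance, then
\[
N=\Omega\Big(\frac{\Delta}{H}\cdot\frac{\sigma_v^2}{\epsilon^2}\Big).
\]
This holds even when $B_\perp=b_\perp=0$.
\end{theorem}

The proof is in Appendix \ref{app:climb}. At $H=\epsilon^2/L$, which is the scale of a single gradient step, the bound is $\Omega(B_v^2L\Delta^3\epsilon^{-6})$. To reach $\Ot(\epsilon^{-4})$, an algorithm must be prepared to climb by $\Delta$ up to logarithmic factors.

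\section{Pass the FORK!}\label{sec:fork}
We now describe FORK (\underline{F}ollow \underline{O}pposite \underline{R}outes and bac\underline{K}track). Slice the space into spheres around $x_0$. From any point, the transverse gradient suffices to propose one step to the next sphere inward and one to the next sphere outward. Unless the point is nearly stationary, one of the two steps descends. Learning which one is expensive. On the other hand, comparing two points on the \emph{same} sphere needs only transverse gradients.

Suppose that our last step went outward and that we believe it descended. Compare the new inward proposal with the point we just left. If the proposal is sufficiently lower, we move to it and have made verified progress. Otherwise the inward step cannot descend, so the outward step must, and our belief carries over. Since $f$ is bounded below, the belief must eventually become false. It can only do so at a nearly stationary point, which we can then find by binary search.

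The difficulty is that comparing distant points to the accuracy of a single step takes many queries. FORK therefore applies this idea recursively, so that distant points are compared only coarsely.

\paragraph{Normalization.} Let $\epsilon^2\le L\Delta$ and set
\[
\lambda=\frac{\epsilon}{9L},\qquad F(x)=\frac{f(x_0+\lambda x)}{L\lambda^2},\qquad T=\frac{81L\Delta}{\epsilon^2}.
\]
Then $F$ is $1$-smooth, $F(0)-\inf F\le T$, and we need $\E\|\nabla F(\hat x)\|^2\le81$. From now on we work in these coordinates.

A \emph{site} is a point $x$ together with an integer \emph{level} $i$. We require $\|x\|=|i|$ in the radial case and $\langle e,x\rangle=i$ in the flat case. Thus each sphere of positive radius has two labels. Sites on adjacent levels are at distance at least $1$. For $p=1$ the two cases of Assumption \ref{as:oracle} coincide, and we use the flat one.

\begin{definition}[Ladder]
A \emph{ladder} from a site $z$ of level $i$ in direction $\tau\in\{+1,-1\}$ is a list
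\[
A=\big((z_0,c_0),\dots,(z_k,c_k)\big),\qquad k\ge0,
\]
where $z_t$ is a site of level $i+\tau t$ and $c_t\ge0$ is a \emph{credit}. Entry $k$ is the \emph{top}. The \emph{energy} of entry $t$ is $E_t(A)=F(z_t)+c_t$. \emph{Rung} $t$ joins entries $t-1$ and $t$. It has \emph{length} $\|z_t-z_{t-1}\|$ and \emph{excess} $E_t(A)-E_{t-1}(A)$, and it is \emph{bad} if its excess is positive. The length of $A$ is $\|z_0-z\|$ plus the lengths of its rungs. We write $A\oplus c$ for $A$ with $c$ added to all credits.
\end{definition}

A credit records the descent that we believe has taken place. The procedure $\Fork_j(z)$ returns a \emph{fork of order $j$}. This is a pair $\varphi=(\varphi^+,\varphi^-)$ of ladders from $z$, one in each direction, with top credit $P_j$ and length at most $K_j$. The parameters are $P_0=1$, $K_0=2$ and
\begin{equation}\label{eq:params}
m_j=\min\big\{\lceil4P_j^{1/9}\rceil,\ \lceil4T/P_j\rceil\big\},\qquad
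P_{j+1}=\tfrac12m_jP_j,\qquad K_{j+1}=2m_jK_j.
\end{equation}
We stop at the first index $J$ with $P_J\ge2T$.

\paragraph{Order zero.} At a site $z=(x,i)$, compute $g$ in the range of $\Pi_x$ with $\|g-\Pi_x\nabla F(x)\|\le1$. Let $v=-g/\|g\|$, or $v=0$ if $g=0$. We define sites $z^\pm$ of levels $i\pm1$. In the flat case they are $x\pm e+v$. In the radial case with $r=|i|\ge1$ and $\theta=x/r$, they are
\begin{equation}\label{eq:children}
x^{\rm out}=\sqrt{(r+1)^2-\|v\|^2}\;\theta+v,\qquad x^{\rm in}=(r-1)\theta,
\end{equation}
each with the level in $\{i-1,i+1\}$ that matches its norm. In the radial case with $i=0$, we use an estimate $G$ with $\|G-\nabla F(0)\|\le1$, computed once at the start. Both sites are then placed at $-G/\|G\|$, or at any unit vector if $G=0$. In all cases, $\Fork_0(z)$ returns $\varphi^\pm=((z,0),(z^\pm,1))$.

\paragraph{Higher orders.} To define $\Fork_{j+1}$, abbreviate
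\begin{equation}\label{eq:local}
P=P_j,\qquad K=K_j,\qquad m=m_j,\qquad \kappa=\frac{P}{16K},\qquad \delta=\frac{P}{8m}.
\end{equation}
A rung of length $\ell$ has \emph{weight} $\kappa(1+\ell/m)$.

Algorithm \ref{alg:fork} maintains two ladders $A^+$ and $A^-$. Every rung of $A^\tau$ is created as a copy of a rung of $\psi^\tau$, for some fork $\psi$ of order $j$. We call that rung its \emph{original} and $\psi$ its \emph{owner}. When an entry is replaced by another on the same level, the rung ending there keeps its original and its owner. The operation $\textsc{Start}(w,c)$ calls $\varphi=\Fork_j(w)$, declares $\varphi$ the \emph{root}, and resets $A^\pm=\varphi^\pm\oplus c$.

The algorithm compares a ladder $A$ with $k$ rungs against a ladder $Q$ with $q$ rungs that runs back from the top of $A$. For $0\le t\le h=\min\{k,q\}$, entry $t$ of $Q$ and entry $k-t$ of $A$ have the same level. Put
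\begin{equation}\label{eq:D}
D_t=E_t(Q)-E_{k-t}(A).
\end{equation}
Divide $[0,h]$ into \emph{blocks}: the maximal intervals $I=[t,t']$ with integers $t<t'$ such that rungs $k-t'+1,\dots,k-t$ of $A$ have the same owner. The \emph{rungs of $I$} are these rungs of $A$ together with rungs $t+1,\dots,t'$ of $Q$. Their total weight $W_I$ is known. Their total excess is $X_I=D_{t'}-D_t$, which involves only two same-level differences of $F$.

\begin{algorithm}[t]
\caption{$\Fork_{j+1}(z)$}\label{alg:fork}
\begin{algorithmic}[1]
\STATE $\textsc{Start}(z,0)$.
\FOR{round $n=2,\dots,m-1$, with $c=nP/2$}
\FOR{$\tau=+1,-1$}
\STATE Write $A$ for $A^\tau$. Call $\varphi=\Fork_j(\text{top site of }A)$ and set $Q=\varphi^{-\tau}\oplus c$.
\STATE Let $k$ and $q$ be the numbers of rungs of $A$ and $Q$. For each block $I$, compute an estimate $\widehat X_I$ of $X_I$ to accuracy $\delta$.
\IF{$\widehat X_I\ge W_I+\delta$ for some block $I$}
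\STATE \textbf{Extend.} Store the rungs of one such $I$, as they now stand, as the \emph{conflict} of $\varphi$. The owner of its rungs in $A$ is the \emph{parent} of $\varphi$. Replace the top entry of $A$ by the whole list $\varphi^\tau\oplus c$, and lower the new top credit by $P/2$.
\ELSIF{$q\le k$}
\STATE \textbf{Retract.} Delete the entries of $A$ after $k-q$. Replace entry $k-q$ by the top site of $Q$, with credit $c+P/2$.
\ELSE
\STATE \textbf{Restart.} Let $w$ be the site of entry $k$ of $Q$. Run $\textsc{Start}(w,c-P/2)$ and end round $n$.
\ENDIF
\ENDFOR
\ENDFOR
\STATE Return $(A^+,A^-)$, keeping all sub-forks, parents and conflicts.
\end{algorithmic}
\end{algorithm}

The complete method has two phases. The forward phase runs $\Fork_J$ at the origin. Apart from $G$, it uses only the transverse components of the oracle's answers. The two resulting ladders claim a descent of at least $2T$, which is impossible, so each has a bad rung. The backward phase finds these rungs and searches the stored conflicts for a fork of order $J-1$ with a bad rung on both sides. It continues down to order zero and returns the site of that last fork. Lemmas \ref{lem:locate} and \ref{lem:descend} specify the two searches.

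\section{Upper Bounds with a Directional BG-0 Oracle}\label{sec:upper}
\subsection{Optimal Complexity under Smoothness}
FORK attains the bound of Theorem \ref{thm:lower} up to logarithmic factors.

\begin{theorem}[Convergence of FORK]\label{thm:upper}
Let $\epsilon^2\le L\Delta$. On every instance, FORK returns $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$. On every run, its number of queries is at most
\[
\Ot(\mathcal N)=\Ot\Big(\frac{B_\perp^2L\Delta^3}{\epsilon^6}+\frac{B_v^2\Delta^2+b_\perp^2L\Delta}{\epsilon^4}+\frac{L\Delta+b_v^2}{\epsilon^2}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. There are $\Oc(\log\log T)$ orders, and each loses a constant factor. Only polylogarithmically many estimates involve the noisy direction.

\subsection{Optimal Complexity under Radial Growth and One Noisy Coordinate}
Theorems \ref{thm:lower} and \ref{thm:upper} answer the question of the introduction. They also give a new rate for bounded variance.

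\begin{corollary}
Let $\epsilon^2\le cL\Delta$ for a small enough numerical constant $c>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If only the radial variance grows, that is, $B_\perp=0$ and $b_\perp=b_v$, then the oracle complexity is
\[
\widetilde\Theta\Big(\frac{B_v^2\Delta^2+b_v^2L\Delta}{\epsilon^4}+\frac{L\Delta}{\epsilon^2}\Big).
\]
\item If one known partial derivative has variance at most $\sigma^2$ and the others are exact, then the oracle complexity is $\widetilde\Theta\big((L\Delta+\sigma^2)/\epsilon^2\big)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Low rank alone does not explain the gain. In the zero-chain oracle of \cite{arjevani,fazla}, the noise at each point also has rank one, but it lies along the next hidden coordinate. FORK uses the fact that the noisy direction is normal to a known family of surfaces. It gives no improvement when $\sigma_\perp$ is comparable to $\sigma_v$, as in least squares with a high-dimensional isotropic design.
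\end{remark}

\section{Conclusion}
The $\epsilon^{-6}$ complexity of BG-0 optimization is caused by noise that grows transversally to the displacement from $x_0$. Noise along the displacement, or along one fixed direction, enters only additively, provided that the algorithm is allowed to go uphill. The power of the logarithm in Theorem \ref{thm:upper} is large, and we make no claim that FORK is practical. We leave open whether the logarithms can be removed, and whether the cost is still additive for two noisy directions.

\appendix
\section{Proofs of Lower Bounds in Section \ref{sec:lower}}
We use two known results.

\begin{lemma}[Theorem 2 in \cite{carmon}, first-order smoothness]\label{lem:carmon}
There is a numerical constant $c_0>0$ with the following property. For every randomized algorithm with exact derivatives, there is an $L$-smooth $f$ with $f(x_0)-\inf f\le\Delta$ such that, with probability at least $1/2$, all iterates of index less than $c_0L\Delta/\epsilon^2$ have gradient norm greater than $\epsilon$.
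\end{lemma}

\begin{lemma}[Theorem 1 in \cite{fazla}]\label{lem:fazla}
Let $\epsilon^2/(L\Delta)$ be below a numerical constant. Consider $L$-smooth functions with initial gap at most $\Delta$, and unbiased oracles with variance at most $B^2\|x-x_0\|^2+b^2$. Every randomized algorithm that guarantees $\E\|\nabla f(\hat x)\|\le\epsilon$ on this class needs $\Omega(B^2L\Delta^3\epsilon^{-6}+b^2L\Delta\epsilon^{-4})$ queries.
\end{lemma}

Both proofs also use a variant of the one-dimensional travel function of \cite{fazla}. The bounds derived from it are trivial if $\sigma_v=0$, so assume $\sigma_v>0$ and $\epsilon^2\le L\Delta/64$. Let $x_0=0$ and $D=\Delta/(16\epsilon)$. For $u\in[D,3D]$ define
\[
f_u(0)=0,\qquad f_u'(x)=-4\epsilon+\min\big\{8\epsilon,\ L\max\{x-u,0\}\big\}.
\]
This function is $L$-smooth, and its initial gap is $4\epsilon u+8\epsilon^2/L\le\Delta$. The oracle adds independent Gaussian noise of variance $B_v^2x^2+b_v^2$. In dimension one $\Pi_x=0$, so Assumption \ref{as:oracle} holds with $B_\perp=b_\perp=0$. We need two facts.
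\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item Outside $(u,u+8\epsilon/L)$ we have $|f_u'|=4\epsilon$. By Markov's inequality, an output with $\E|f_u'(\hat x)|\le\epsilon$ lies in this interval with probability at least $3/4$.
\item The oracles for $f_{3D}$ and $f_u$ agree at $x\le u$. At $x>u$ their means differ by at most $8\epsilon$, and their common variance is at least $B_v^2D^2+b_v^2\ge\sigma_v^2/512$. Such a query contributes at most $2^{14}\epsilon^2/\sigma_v^2$ to the Kullback-Leibler (KL) divergence.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Apply Lemma \ref{lem:carmon} with accuracy $2\epsilon$, counting the output as one more iterate. This gives $N=\Omega(L\Delta/\epsilon^2)$. A BG-0 oracle with constants $(B_\perp,b_\perp)$ satisfies Assumption \ref{as:oracle}, so Lemma \ref{lem:fazla} gives $N=\Omega(L\Delta\sigma_\perp^2/\epsilon^4)$.

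The intervals in (A) for $u=D$ and $u=3D$ are disjoint. The laws of the two runs are therefore at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$. The chain rule and (B) give $N\ge2^{-15}\sigma_v^2/\epsilon^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:climb}}\label{app:climb}
\begin{proof}
Let $w=9H/\epsilon$, so that $w\ge8\epsilon/L+H/(4\epsilon)$. Let $n=\lfloor2D/w\rfloor=\lfloor\Delta/(72H)\rfloor\ge1$ and $u_i=D+iw$. Fix $0\le i<n$.

On $f_{u_i}$, a path from $0$ to a point beyond $u_{i+1}$ rises by more than $H$. So the algorithm queries or outputs such a point with probability at most $1/4$. On $f_{3D}$ it does so with probability at least $3/4$, by (A).

Stop both runs when they first name a point beyond $u_{i+1}$, before the oracle answers. By Pinsker's inequality, the KL divergence of the stopped run on $f_{3D}$ from the stopped run on $f_{u_i}$ is at least $1/2$. By (B), only queries in $(u_i,u_{i+1}]$ contribute to it. Hence the run on $f_{3D}$ makes at least $2^{-15}\sigma_v^2/\epsilon^2$ queries in this interval in expectation. Summing over the $n$ disjoint intervals proves the claim.
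\end{proof}

\section{Proofs of Upper Bounds in Section \ref{sec:upper}}\label{app:upper}
We first record some consequences of \eqref{eq:params}. If the second term attains the minimum in $m_j$, then $j+1=J$. Otherwise $P_{j+1}\ge2P_j^{10/9}$. In both cases $m_j\ge3$ and $P_{j+1}\le2T+P_j/2<3T$. Therefore
\begin{equation}\label{eq:sizes}
J=\Oc(\log\log T),\qquad \frac{K_j}{P_j}=2\cdot4^j=\Ot(1),\qquad m_j\le5P_j^{1/9},\qquad R:=K_J=\Ot(T).
\end{equation}
Lemma \ref{lem:inv} will show that all sites have norm at most $R$. Let $s$ and $s_\perp$ be the bounds from Assumption \ref{as:oracle} on the total and transverse variance of the rescaled oracle in the ball of radius $2R$. Gradients are rescaled by $9/\epsilon$, and $\lambda R=\Ot(\Delta/\epsilon)$. So $s=\Ot(\sigma_v^2/\epsilon^2)$ and $s_\perp=\Ot(\sigma_\perp^2/\epsilon^2)$, and it suffices to prove the query bound
\begin{equation}\label{eq:budget}
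\Ot\big(T(1+s_\perp)+s\big).
\end{equation}

\subsection{Estimating Gradients and Differences}
\begin{lemma}\label{lem:est}
Fix a numerical constant $C$, and consider sites of norm at most $R$. Each of the following estimates can be computed with failure probability at most $T^{-C}$, conditionally on the past.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The vector $G$, with $\Ot(1+s)$ queries.
\item The vector $g$ of an order-zero fork, with $\Ot(1+s_\perp)$ queries.
\item If $G$ is accurate, the difference $F(y)-F(x)$ to accuracy $a$, for sites at distance at most $\ell$ whose levels differ by at most $h$. The number of queries is
\begin{equation}\label{eq:diffcost}
\Ot\Big(1+\frac{s\,h^2}{a^2}+\frac{s_\perp\ell^2}{a^2}+\Big(\frac{\ell^2}{a}\Big)^{2/3}\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For accuracy $a$, it suffices to have an estimator with conditional mean-square error at most $a^2/36$. Such an estimator is within $a/3$ of its target with probability at least $3/4$. Take $\Oc(\log T)$ copies. By the Azuma-Hoeffding inequality, more than half are within $a/3$ of the target, except with probability $T^{-C}$. Return a copy that is within $2a/3$ of more than half of the copies, or any copy if there is none. On the event just described, such a copy exists and is within $a$ of the target. Parts (a) and (b) now follow by averaging oracle answers, projected by $\Pi_x$ in (b).

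For (c), consider first the radial case. We may assume $r=\|x\|\le\|y\|$ and $y\ne0$. Let $y'=ry/\|y\|$. This is the projection of $y$ onto the ball of radius $r$, so $\|x-y'\|\le\ell$. Join $x$ to $y'$ by a shortest great-circle arc, which is absent if $r=0$ and has length at most $\pi\ell/2$. Join $y'$ to $y$ by a segment, which has length at most $\min\{h,\ell\}$. In the flat case, use a segment orthogonal to $e$ followed by a segment parallel to $e$. The same length bounds hold. In both cases the path stays in the ball of radius $2R$.

Let $\gamma:[0,\Lambda]\to\R^p$ be one of the two pieces, at unit speed, and put $\chi(t)=\langle\nabla F(\gamma(t))-G,\gamma'(t)\rangle$. Then
\[
F(\gamma(\Lambda))-F(\gamma(0))=\langle G,\gamma(\Lambda)-\gamma(0)\rangle+\int_0^\Lambda\chi(t)\,dt .
\]
On a segment, $\chi$ is $1$-Lipschitz. On an arc of radius $r\ge1$, we have $\|\nabla F(\gamma)-G\|\le r+1$ and $\|\gamma''\|=1/r$, so $\chi$ is $3$-Lipschitz.

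Split $[0,\Lambda]$ into $n$ equal cells. In each cell, query one uniformly random point and use the answer in place of $\nabla F$ in $\chi$. Multiply the sum by $\Lambda/n$. The errors of the cells are martingale differences, so the mean-square error is at most
\[
\frac{\Lambda^2}{n^2}\cdot n\Big(\frac{9\Lambda^2}{n^2}+\nu\Big)=\frac{9\Lambda^4}{n^3}+\frac{\nu\Lambda^2}{n}.
\]
Here $\nu=s$ on the second piece. On the first piece $\nu=s_\perp$, because $\gamma'$ lies in the range of $\Pi_\gamma$. Choosing $n$ so that each piece has mean-square error at most $a^2/144$ gives \eqref{eq:diffcost}.
\end{proof}

Call a run \emph{accurate} if all its estimates have their prescribed accuracy. The query bounds below hold on every run.

\subsection{The Forward Phase}
\begin{lemma}\label{lem:base}
On an accurate run, if both rungs of an order-zero fork at $x$ are bad, then $\|\nabla F(x)\|<8$.
\end{lemma}

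\begin{proof}
The rung from $x$ to $x'$ is bad exactly when $F(x')-F(x)>-1$. Let $\beta=\|\Pi_x\nabla F(x)\|$. Then $\langle\nabla F(x),v\rangle\le-\|g\|+1\le-\beta+2$.

In the flat case, put $\alpha=\langle\nabla F(x),e\rangle$. Smoothness gives $F(x\pm e+v)-F(x)\le\pm\alpha-\beta+3$. Hence $|\alpha|+\beta<4$.

In the radial case at the origin, the step changes $F$ by at most $-\|\nabla F(0)\|+2+\frac12$. Hence $\|\nabla F(0)\|<4$.

In the radial case with $r\ge1$, put $\alpha=\langle\nabla F(x),\theta\rangle$. By \eqref{eq:children}, $x^{\rm out}-x=\mu\theta+v$ with $\frac12\le\sqrt{r^2+2r}-r\le\mu\le1$. Smoothness gives
\[
-1<F(x^{\rm in})-F(x)\le-\alpha+\tfrac12,\qquad
-1<F(x^{\rm out})-F(x)\le\mu\alpha-\beta+3 .
\]
Thus $\alpha<3/2$ and $\beta-\mu\alpha<4$. If $\alpha\ge0$, then $\beta+\alpha<4+2\alpha<7$. If $\alpha<0$, then $\beta+|\alpha|/2<4$. In both cases $\|\nabla F(x)\|\le\beta+|\alpha|<8$.
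\end{proof}

\begin{lemma}\label{lem:inv}
On every run, $\Fork_j(z)$ returns two ladders from $z$ with top credit $P_j$ and length at most $K_j$. All sites that it creates are within distance $K_j$ of $z$. On an accurate run, the following also hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Both returned ladders satisfy $E_0\le F(z)$.
\item Throughout Algorithm \ref{alg:fork}, the excess of each rung of $A^\pm$ is at most that of its original.
\item Every stored conflict satisfies $X_I\ge W_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims for order zero are immediate. Assume them for order $j$, and consider Algorithm \ref{alg:fork}.

\emph{Credits and lengths.} We claim that before round $n$ both ladders have top credit $nP/2$ and length at most $2nK$. The case $n=m$ refers to the output. The claim holds for $n=2$.

Each of the three operations produces the top credit $c+P/2=(n+1)P/2$ and keeps all credits nonnegative. After Extend or Retract, the sites of $A$ form a subsequence of its old sites followed by the sites of a ladder from its old top. By the triangle inequality, the length grows by at most $K$. In a Restart, $w$ has the same level as $z$ and $\|w-z\|\le(2n+1)K$. The two new ladders are thus ladders from $z$ of length at most $(2n+2)K$. This proves the claim. Every sub-fork is called within distance $(2m-1)K$ of $z$, so all sites are within $2mK=K_{j+1}$ of $z$.

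A sub-fork adds rungs to a ladder only once, and rungs are removed only from the top. So rungs with a common owner are consecutive. Each round adds at most one owner to each ladder. Hence every comparison has at most $m$ blocks.

\emph{Energies.} Suppose that the run is accurate. Part (c) follows from the test in the algorithm. We show that every operation preserves (b) and the inequalities $E_0(A^\pm)\le F(z)$. Both hold after $\textsc{Start}(z,0)$.

Let $y$ be the top site of $A$. By (a) for order $j$,
\begin{equation}\label{eq:join}
E_0(\varphi^\pm\oplus c)\le F(y)+c=E_k(A).
\end{equation}
So Extend replaces entry $k$ by an entry of no larger energy, appends exact copies of rungs, and lowers the top energy. This preserves both properties.

Now suppose that no block passes the test. Then $X_I<W_I+2\delta$ for every block. The blocks contain $2h\le2K$ rungs in total, since $Q$ has length at most $K$ and rungs have length at least $1$. The total length of these rungs is at most $(2n+1)K\le2mK$. Hence $\sum_IW_I\le4\kappa K=P/4$. By \eqref{eq:join} we have $D_0\le0$, so
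\begin{equation}\label{eq:accept}
D_h=D_0+\sum_IX_I\le\frac P4+2m\delta=\frac P2 .
\end{equation}

In a Retract, $h=q$. The new entry has energy $E_q(Q)-P/2$, which is at most $E_{k-q}(A)$ by \eqref{eq:accept}. After the deletion, we have again replaced the top entry by one of no larger energy. Both properties persist.

In a Restart, $h=k$. All credits of $Q$ are at least $c$, so \eqref{eq:accept} gives
\[
F(w)+c\le E_k(Q)\le E_0(A)+P/2\le F(z)+P/2 .
\]
By (a) for order $j$, the new ladders satisfy $E_0\le F(w)+c-P/2\le F(z)$. Their rungs are exact copies, so (b) holds too.
\end{proof}

\begin{lemma}\label{lem:cost}
Given $G$, a call to $\Fork_J$ at the origin computes $\Ot(T)$ estimates and makes $\Ot(T(1+s_\perp))$ queries.
\end{lemma}

\begin{proof}
Let $C_j$ be the largest query cost of a fork of order $j$ in the run. Algorithm \ref{alg:fork} calls at most $3m$ sub-forks. It also estimates at most $4m^2$ differences between sites on the same level. These sites are at distance at most $2mK$, and accuracy $\delta/2=P/(16m)$ suffices. Apply \eqref{eq:diffcost} with $h=0$, and recall that $K/P=\Ot(1)$. Each difference costs $\Ot(m^4s_\perp+m^2P^{2/3})$ queries. Since $m\le5P^{1/9}$,
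\[
C_{j+1}\le3mC_j+m\cdot\Ot\big(m^5s_\perp+m^3P^{2/3}\big)\le3mC_j+mP\cdot\Ot(1+s_\perp).
\]
Dividing by $P_{j+1}=mP/2$ gives
\[
\frac{C_{j+1}}{P_{j+1}}\le6\,\frac{C_j}{P_j}+\Ot(1+s_\perp),
\]
where the hidden factor is uniform in $j$. We have $C_0=\Ot(1+s_\perp)$, $6^J=\Ot(1)$ and $P_J\le3T$, which proves the query bound. The same recursion with unit cost per estimate bounds the number of estimates.
\end{proof}

\subsection{The Backward Phase}
A \emph{stretch} is a nonempty set of consecutive rungs of a ladder. A stored conflict consists of two stretches. Set $m_J=1$, so that the weights given by \eqref{eq:local} are also defined for $j=J$.

\begin{lemma}\label{lem:locate}
Fix $j\le J$ and use the corresponding weights. Suppose that one or two stretches, each of length at most $R$, have total excess at least their total weight. On an accurate run, we can find a bad rung among them using $\Oc(\log T)$ estimates. The number of queries is bounded by \eqref{eq:budget}.
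\end{lemma}

\begin{proof}
The \emph{ratio} of a set of rungs is its total excess divided by its total weight. Split the current set into two parts. These are the two stretches if there are two, and otherwise the two halves of the single stretch. Excess and weight are additive, so one part has ratio at least that of the whole. Estimate both ratios to accuracy
\[
\eta=\frac1{4(1+\lceil\log_2R\rceil)},
\]
and keep the part with the larger estimate. The ratio falls by at most $2\eta$. After at most $1+\lceil\log_2R\rceil$ splits, one rung remains. Its ratio is at least $1/2$, so it is bad.

A stretch with $h$ rungs and length $\ell$ has weight $W=\kappa(h+\ell/m)$. Up to known credits, its excess is the difference of $F$ between its two end sites. We need accuracy $a=\eta W$, so that $h/a\le1/(\eta\kappa)$ and $\ell/a\le m/(\eta\kappa)$. Since $1/(\eta\kappa)=\Ot(1)$, the cost in \eqref{eq:diffcost} is
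\[
\Ot\big(1+s+m^2s_\perp+(mR)^{2/3}\big).
\]
This is bounded by \eqref{eq:budget}, because $m=\Oc(T^{1/9})$ and $R=\Ot(T)$.
\end{proof}

\begin{lemma}\label{lem:descend}
On an accurate run, suppose that we know a bad rung in each ladder of a fork of order $j+1$. With $\Oc(\log T)$ applications of Lemma \ref{lem:locate}, we can find a sub-fork of order $j$ and a bad rung in each of its ladders.
\end{lemma}

\begin{proof}
Fix a direction $\tau$. Start at the owner of the known bad rung of $A^\tau$ and follow parents. A Restart discards all earlier owners, so we arrive at the root of the last \textsc{Start}. This gives forks $\varphi_0,\dots,\varphi_d$ with $d\le m$, where $\varphi_0$ is that root and $\varphi_{l-1}$ is the parent of $\varphi_l$. By Lemma \ref{lem:inv}(b), we know a bad rung of $\varphi_d^\tau$.

For $1\le l\le d$, Lemma \ref{lem:inv}(c) allows us to apply Lemma \ref{lem:locate} to the conflict of $\varphi_l$. There are two possible outcomes.
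\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The bad rung lies in the stored stretch of $A^\tau$. By Lemma \ref{lem:inv}(b), its original is a bad rung of $\varphi_{l-1}^\tau$.
\item The bad rung lies in the stored stretch of $Q$. Adding a constant to all credits does not change excesses, so we have a bad rung of $\varphi_l^{-\tau}$.
\end{enumerate}

We maintain indices $a\le b$ such that we know a bad rung of $\varphi_b^\tau$ and, if $a>0$, a bad rung of $\varphi_a^{-\tau}$. Initially $a=0$ and $b=d$. While $a<b$, examine the conflict of $\varphi_l$ for $l=\lceil(a+b)/2\rceil$. Set $b=l-1$ in case (i) and $a=l$ in case (ii). After $\Oc(\log T)$ steps we have $a=b$.

If $a>0$, then $\varphi_a$ is the required sub-fork. If $a=0$, we know a bad rung of $\varphi_0^\tau$. Run this search for both directions. The root is the same for both, so if both searches end at $0$, the root is the required sub-fork.
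\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Compute $G$ and run $\Fork_J$ at the origin. Suppose that the run is accurate. By Lemma \ref{lem:inv}, the total excess of each returned ladder is at least
\[
\inf F+P_J-F(0)\ge P_J-T\ge P_J/2 .
\]
In particular, each ladder has a rung. With the weights for $j=J$, its total weight is at most $2\kappa K_J=P_J/8$. Lemma \ref{lem:locate} therefore finds a bad rung in each ladder. Applying Lemma \ref{lem:descend} a total of $J$ times gives an order-zero fork whose two rungs are bad. We output its site $\hat x$. By Lemma \ref{lem:base}, $\|\nabla F(\hat x)\|<8$.

The backward phase uses Lemma \ref{lem:locate} only $\Oc(J\log T)$ times. Together with Lemmas \ref{lem:est}(a) and \ref{lem:cost}, this proves the query bound \eqref{eq:budget}. On an inaccurate run, the same searches end within the same budget and return some site. If one of the two ladders has no rung, we output the origin. So on every run $\|\hat x\|\le R$, and
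\[
\|\nabla F(\hat x)\|\le\|\nabla F(0)\|+R\le\sqrt{2T}+R .
\]

The algorithm computes $\Ot(T)$ estimates in all. For a large enough numerical constant $C$ in Lemma \ref{lem:est}, a union bound shows that the run is inaccurate with probability at most $(\sqrt{2T}+R)^{-2}$. Hence $\E\|\nabla F(\hat x)\|^2\le64+1<81$. In the original coordinates,
\[
\E\|\nabla f(x_0+\lambda\hat x)\|^2=\frac{\epsilon^2}{81}\,\E\|\nabla F(\hat x)\|^2\le\epsilon^2 .\qedhere
\]
\end{proof}

\end{document}
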